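\documentclass[10pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathbf{I}}
\begin{document}
\title{On the Approximate Capacity Region of Multi-Antenna Rayleigh Fading Multiple Access Channels with Asymmetric Noisy State Information at the Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multi-antenna multiple access channel with i.i.d.\ Rayleigh block fading, where the receiver knows the fading and each encoder observes it through its own Gaussian noise. Each encoder has at least as many antennas as the receiver, and the correlations between the fading and its observations are at most a fixed $\bar\rho<1$. We show that memoryless affine Shannon strategies achieve the whole capacity region, causal or non-causal, to within a gap that is independent of the powers and doubly logarithmic in the number of transmit antennas. The constant in the gap depends only on $\bar\rho$, the coherence length, and the numbers of users and receive antennas. To the same accuracy, we find the sum-rate capacity in closed form.
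\end{abstract}

\section{Introduction and Literature Review}
A transmitter that adapts its signal to a noisy observation of the channel passes the observation noise on to the receiver. For one user and an independent and identically distributed (i.i.d.) state, the capacity with causal channel state information at the transmitter (CSIT) is a maximum over random maps from observations to inputs, called Shannon strategies \cite{Shannon,Salehi}. The maximization simplifies when the CSIT is a function of the state information at the receiver (CSIR) \cite{CaireShamai}, and the usual rate formulas for precoding with imperfect feedback are likewise conditioned on the CSIT \cite{Visotsky}. For fading channels whose receiver does not know the CSIT, achievable rates are developed in \cite{Kramer,Caire}. A different limit on beamforming, the cost of training, is studied in \cite{Chen}.

For the multiple access channel (MAC) with states, multi-letter formulas appear in \cite{Das}. When the causal CSIT is a function of the CSIR, the capacity region has a single-letter form \cite{Jafar,Como}. Without that assumption, an encoder can spend part of its rate describing its past observations, so that the receiver can remove their effect from the other user's signal. Such schemes can strictly outperform memoryless Shannon strategies \cite{LS,LSY}.

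The closest work is that of \c{S}en, Como, Y\"uksel and Alajaji \cite{Sen}, continued in \cite{SenJ,Miretti}. They consider finite alphabets, complete CSIR, and causal observations corrupted by independent noises. They prove that memoryless Shannon strategies achieve the sum-rate capacity. This leaves open how far their inner bound is from the rest of the capacity region, and which strategies are good.

We answer both questions, up to a doubly logarithmic term, for the standard wireless channel with this information structure. There are $K$ encoders with $M_k\ge N$ antennas, a receiver with $N$ antennas, and i.i.d.\ Rayleigh fading with coherence length $L$. Encoder $k$ has a Gaussian observation with correlation $\rho_k\le\bar\rho<1$, so its nominal array gain is $A_k=1+\rho_k^2M_k$. Put
\[
A=\max_kA_k,\qquad \lambda=2+\log A .
\]
Throughout, $c$ denotes positive constants that depend only on $(K,N,L,\bar\rho)$ and may change from line to line. Our main result is that the inner bound of \cite{Sen}, even when restricted to affine strategies, is within $c\log\lambda$ of the capacity region. This holds for all powers, and also when the encoders see their observations non-causally. In contrast, the sum-rate bound of \cite{Sen} and the bound that gives the observations to the receiver can be loose by order $\log A$, even when they are intersected (Remark~\ref{rem:ex}).

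To the same accuracy, we evaluate the sum-rate capacity in general, and the whole region for $K=2$, $N=1$ and powers at least one. For example, one user with power $P\ge1$ and $N=1$ has capacity per block within $c\log\lambda$ of
\begin{equation}\label{eq:intro}
\max\{L\log P,\ L\log A,\ L\log(AP)-\log P\}.
\end{equation}
For $L=1$ this is $\log\max\{A,P\}$, whereas a receiver that knows the CSIT obtains about $\log(AP)$.

The converse has two main steps. We first construct, for any code, a partial description of each encoder's input, given which the noise caused by that encoder is nearly Gaussian. We then show that the description is too short to account for any substantial beamforming gain. The first step starts from a collision estimate of the kind used for aligned image sets \cite{DJ} and in projection theorems \cite{HK}. It is related in spirit to the conditional Gaussianity of random measurements in \cite{RP}. The second step uses hypercontractivity \cite{Nelson} in its entropic form \cite{CC}. The evaluation of the bounds uses singular value coordinates and output densities, as for non-coherent channels \cite{ZT,LM}.

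Section~\ref{sec:main} contains the model, the inner and outer bounds with their proofs, and the explicit formulas. Section~\ref{sec:conc} concludes.

Our notation is as follows. Logarithms are natural, $\|\cdot\|$ is the Frobenius norm, $\dagger$ is the conjugate transpose, and $\preceq$ is the semidefinite order. A \emph{standard} matrix has i.i.d.\ $\mathcal{CN}(0,1)$ entries. The letters $G,G'$ denote standard matrices independent of the variables already introduced. For an $N\times L$ matrix $G$ we have $h(G\Lambda^{1/2})=N\log\det(\pi e\Lambda)$, and we call $\Lambda$ the row covariance of $G\Lambda^{1/2}$. For $\cK\subseteq[K]=\{1,\dots,K\}$ we write $R_\cK=\sum_{k\in\cK}R_k$ for rates and $W_\cK=(W_k)_{k\in\cK}$ for random variables. The vector $(R-\delta)^+$ has entries $\max\{R_k-\delta,0\}$. In statements about codes, a variable without a time index stands for the whole sequence.

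\section{Capacity of the Rayleigh Fading MAC with Noisy CSIT and Complete CSIR}\label{sec:main}
One channel use is one coherence block, and rates are in nats per block. The state at time $t$ is $S_t=(H_{1,t},\dots,H_{K,t})$, where $H_{k,t}$ is $N\times M_k$ and $M_k\ge N$. Encoder $k$ observes $S^k_t$ and sends $X_{k,t}\in\mathbb C^{M_k\times L}$. The receiver observes $(Y_t,S_t)$, where
\begin{equation}\label{eq:model}
Y_t=\sum_{k=1}^KH_{k,t}X_{k,t}+Z_t,\qquad S^k_t=\rho_kS_t+\sqrt{1-\rho_k^2}\,\Xi^k_t .
\end{equation}
All the matrices $S_t,Z_t,\Xi_t^k$ are standard. These matrices and the uniformly distributed messages $W_1,\dots,W_K$ are mutually independent. We fix $\bar\rho\in(0,1)$ and assume $0\le\rho_k\le\bar\rho$. The powers $P_k\ge0$ are arbitrary.

\begin{definition}
A causal code of length $n$ and rates $R=(R_1,\dots,R_K)$ has message sets of sizes $\lceil e^{nR_k}\rceil$, encoders $X_{k,t}=\phi^{(k)}_t(W_k,S_1^k,\dots,S^k_t)$ with $\sum_t\E\|X_{k,t}\|^2\le nLP_k$, and a decoder that estimates all messages from $(Y,S)$. In a non-causal code, $X_{k,t}$ may depend on all of $S_1^k,\dots,S^k_n$. The capacity regions $\cC_{c}\subseteq\cC_{nc}$ are the closures of the sets of rates achievable with vanishing average error probability in the two cases.
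\end{definition}

\begin{definition}
Let $U_k$ be the $N\times M_k$ part of the current observation of encoder $k$ that corresponds to $H_k$. An affine Shannon strategy is a pair $T_k=(X_k^0,B_k)\in\mathbb C^{M_k\times L}\times\mathbb C^{N\times L}$, which produces the input
\begin{equation}\label{eq:affine}
X_k=\tfrac12\big(X_k^0+U_k^\dagger B_k/\sqrt{M_k}\big).
\end{equation}
An affine memoryless team policy consists of a finite time-sharing variable $Q$ and strategies $T_1,\dots,T_K$ that are conditionally independent given $Q$. We require that $(Q,T)$ be independent of the state and the noises, and that $\E\|X_k\|^2\le LP_k$. The region $\cC_{IN}$ is the closure of the set of $R\ge0$ that satisfy, for some such policy,
\[
R_\cK\le I_\cK:=I(T_\cK;Y|T_{\cK^c},S,Q)\qquad\text{for all }\cK .
\]
\end{definition}

This is the inner bound of \cite{Sen}, restricted to the strategies \eqref{eq:affine}. The coding theorem for the memoryless MAC with inputs $T_k$, output $(Y,S)$ and input costs \cite{EGK} gives $\cC_{IN}\subseteq\cC_c$. Both of our bounds are expressed through the following single-letter quantities.

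\begin{definition}
A beam law consists of a finite random variable $Q$ and $N\times L$ matrices $B_1,\dots,B_K$ that are conditionally independent given $Q$ and satisfy $\|B_k\|^2\le P_k$. For $\cK\subseteq[K]$ let
\[
P_\cK=1+\sum_{k\in\cK}P_k,\qquad D_\cK=\sum_{k\in\cK}\sqrt{A_k}B_k,\qquad \Lambda_\cK=P_\cK\Id+\sum_{k\notin\cK}B_k^\dagger B_k,
\]
and
\begin{align}
\Phi_\cK&=h(D_\cK+G\Lambda_\cK^{1/2}|B_{\cK^c},Q)-N\,\E\log\det(\pi e\Lambda_\emptyset)\label{eq:phi}\\
&=I(D_\cK;D_\cK+G\Lambda_\cK^{1/2}|B_{\cK^c},Q)+N\,\E\log\frac{\det\Lambda_\cK}{\det\Lambda_\emptyset}.\label{eq:phi2}
\end{align}
\end{definition}

Thus a beam $B_k$ is amplified by $\sqrt{A_k}$, and it creates noise of row covariance $B_k^\dagger B_k$ for every user.

\begin{theorem}[Inner Bound]\label{th:in}
For every beam law there is an affine memoryless team policy with $I_\cK\ge\Phi_\cK-c$ for all $\cK$. Consequently, if $R\ge0$, $\delta\ge0$ and $R_\cK\le\Phi_\cK+\delta$ for all $\cK$, then $(R-\delta-c)^+\in\cC_{IN}$.
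\end{theorem}

We will repeatedly replace a perturbation by Gaussian noise of about the same size. All matrices to which the next lemma is applied have finite logarithmic moments.

\begin{lemma}\label{lem:cmp}
Let $D_t,E_t$, $1\le t\le n$, be random $N\times L$ matrices, and let $\Lambda_t\succ0$ be functions of a random variable $\Theta$. Put $\tilde G_t=G_t\Lambda_t^{1/2}$ and $\eta=\sum_t\big(1+\E\log(1+\|E_t\Lambda_t^{-1/2}\|^2)\big)$. Then
\begin{align}
h(D+E|\Theta)&\le h(D+\tilde G|\Theta)+c\eta,\label{eq:cmp1}\\
I(D;D+\tilde G|\Theta)&\le I(D;D+E|\Theta)+c\eta.\label{eq:cmp2}
\end{align}
\end{lemma}
\begin{proof}
Bound the entropy of $E_t\Lambda_t^{-1/2}-G_t$ by its cross-entropy with the density proportional to $(1+\|x\|^2)^{-NL-1}$. This gives $h(E-\tilde G|\Theta)-h(\tilde G|\Theta)\le c\eta$. The two claims follow from
\begin{align*}
h(D+E|\Theta)&\le I(D,E;D+\tilde G|\Theta)+h(D+E|D+\tilde G,\Theta)\le h(D+\tilde G|\Theta)-h(\tilde G|\Theta)+h(E-\tilde G|\Theta),\\
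I(D;D+\tilde G|\Theta)&\le I(D;D+E|\Theta)+I(D;D+\tilde G|D+E,\Theta)\le I(D;D+E|\Theta)+h(E-\tilde G|\Theta)-h(\tilde G|\Theta).\qedhere
\end{align*}
\end{proof}

The same cross-entropy argument shows that an integer vector $\xi$ of dimension at most $c$ satisfies
\begin{equation}\label{eq:int}
H(\xi)\le c\big(1+\E\log(1+\|\xi\|^2)\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:in}]
Take $(Q,B)$ from the beam law. Let the $X_k^0$ be independent of everything else, with i.i.d.\ $\mathcal{CN}(0,P_k/M_k)$ entries. Then $\E\|X_k\|^2\le(L+1)P_k/4\le LP_k$. Let $\Psi_k=H_kH_k^\dagger/M_k$, and let $\Xi_k$ be the part of $\Xi^k$ that appears in $U_k$. We have
\[
2Y=\sum_k\big(H_kX_k^0+\rho_k\sqrt{M_k}\,\Psi_kB_k+Z_k'\big)+2Z,\qquad Z_k'=\sqrt{1-\rho_k^2}\,H_k\Xi_k^\dagger B_k/\sqrt{M_k}.
\]
Given $(S,B)$, the matrices $H_kX_k^0$ and $Z'_k$ are independent Gaussians. They are distributed as $\sqrt{P_k}\,\Psi_k^{1/2}G$ and $\sqrt{1-\rho_k^2}\,\Psi_k^{1/2}G(B_k^\dagger B_k)^{1/2}$, respectively. Since $\E\operatorname{tr}\Psi_k=N$, it follows that
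\begin{equation}\label{eq:in1}
h(2Y|T,S,Q)\le N\,\E\log\det(\pi e\Lambda_\emptyset)+c .
\end{equation}

Let $\gamma$ be the minimum of $1$ and all eigenvalues of the matrices $(1-\bar\rho^2)\Psi_k$. The determinant of $H_kH_k^\dagger$ is a product of independent Gamma variables of shapes $M_k,\dots,M_k-N+1$ \cite{TV}. Each shape is at least $M_k/N$, and a Gamma variable of shape $j\ge1$ has expected logarithm at least $\log j-1$. Hence $\E\log\det\Psi_k\ge-c$. Together with $\E\operatorname{tr}\Psi_k=N$, this gives $\E\log(1/\gamma)\le c$.

Condition on $\Theta=(T_{\cK^c},S,Q)$. Up to known terms, $2Y$ equals $D_\cK+E^0+Z'$, where
\[
E^0=\sum_{k\in\cK}\Big(\frac{H_kU_k^\dagger}{\sqrt{M_k}}-\sqrt{A_k}\,\Id\Big)B_k,\qquad Z'=\sum_{k\in\cK}H_kX_k^0+\sum_{k\notin\cK}Z_k'+2Z .
\]
The matrix $H_kU_k^\dagger/\sqrt{M_k}$ has mean $\rho_k\sqrt{M_k}\,\Id$ and entries of variance at most $2$. Also $|\sqrt{A_k}-\rho_k\sqrt{M_k}|\le1$, so $\E\|E^0\|^2\le cP_\cK$. Given $\Theta$, the matrix $Z'$ is Gaussian and independent of $(D_\cK,E^0)$, and its covariance dominates that of $G(\gamma\Lambda_\cK)^{1/2}$. Therefore
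\[
h(2Y|\Theta)\ge h\big(D_\cK+E^0+G(\gamma\Lambda_\cK)^{1/2}\big|\Theta\big)\ge h\big(D_\cK+G'\Lambda_\cK^{1/2}\big|B_{\cK^c},Q\big)-c .
\]
The last step is \eqref{eq:cmp1} with $D=D_\cK+E^0$, $E=G'\Lambda_\cK^{1/2}-E^0$ and $\Lambda=\gamma\Lambda_\cK$. Subtracting \eqref{eq:in1} gives $I_\cK\ge\Phi_\cK-c$.

For the second claim, fix $\cK$ and let $\cK'$ be the set of $k\in\cK$ with $R_k>\delta+c$. If $\cK'$ is nonempty, then $\sum_{k\in\cK}(R_k-\delta-c)^+\le R_{\cK'}-\delta-c\le I_{\cK'}\le I_\cK$. If it is empty, the sum is zero.
\end{proof}

The matching outer bound is the main result.

\begin{theorem}[Outer Bound]\label{th:out}
For every $R\in\cC_{nc}$ there is a beam law such that $R_\cK\le\Phi_\cK+c\log\lambda$ for all $\cK\subseteq[K]$.
\end{theorem}

The proof occupies Lemmas~\ref{lem:gauss}--\ref{lem:sum} and the argument that follows them. Fix any non-causal encoders of length $n$.

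\textbf{\textit{Splitting the observation noise.}}
Let $r=\sqrt{\bar\rho}$, $\alpha_k=\rho_k/r\le r$ and $\beta_k=\sqrt{1-\alpha_k^2}$. We may realize the observations in two stages,
\[
\Gamma^k=\alpha_kS+\beta_k\dot\Xi^k,\qquad S^k=r\Gamma^k+\sqrt{1-r^2}\,\ddot\Xi^k,
\]
with independent standard $\dot\Xi^k,\ddot\Xi^k$. Then $S=\alpha_k\Gamma^k+\beta_k\Omega^k$, where $\Omega^k=\beta_kS-\alpha_k\dot\Xi^k$ is standard and independent of $(W_k,\Gamma^k,S^k)$. Let $\Gamma_{k,t}$ and $\Omega_{k,t}$ be the $N\times M_k$ parts that correspond to $H_{k,t}$. Write $Z=\sum_kZ_k/\sqrt K$ with independent standard $Z_k$. Then
\begin{equation}\label{eq:V}
\sqrt K\,Y_t=\sum_kV_{k,t},\qquad V_{k,t}=F_{k,t}+\Omega_{k,t}\hat X_{k,t}+Z_{k,t},
\end{equation}
where $\hat X_{k,t}=\sqrt K\beta_kX_{k,t}$ and $F_{k,t}=(\alpha_k/\beta_k)\Gamma_{k,t}\hat X_{k,t}$.

From now on $\Theta=(S,\Gamma^1,\dots,\Gamma^K)$. Given $\Theta$, the tuples $(W_k,S^k,Z_k)$ are independent, and the law of the $k$th depends only on $\Gamma^k$. This is the product form exploited in \cite{Sen}. It persists if we attach to each tuple further variables generated from it and $\Gamma^k$ by independent randomization.

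Lemmas~\ref{lem:gauss}--\ref{lem:core} assume that
\begin{equation}\label{eq:poly}
P_k\le A^{K(L+2)}\qquad\text{for all }k .
\end{equation}
We remove this assumption afterwards. The next two lemmas concern a single encoder. In them we drop the subscript $k$, except on $A_k$, write $X$ for $\hat X_k$, and put $\Theta_0=(W,\Gamma^k)$. Thus $\sum_t\E\|X_t\|^2\le cnP$.

\begin{lemma}\label{lem:gauss}
There is a variable $J=(X'_t,\Sigma_t,\bar F_t)_{t\le n}$, generated from $(X,\Theta_0)$ by independent randomization, with the following properties. Here $\Delta_t=X_t-X_t'$ and $\bar V_t=\bar F_t+\Omega_tX_t'$.
\begin{itemize}
\item[(a)] $\Sigma_t\succeq\Id+\Delta_t^\dagger\Delta_t$ and $\E\|(V_t-\bar V_t)\Sigma_t^{-1/2}\|^2\le c$.
\item[(b)] $H(\Sigma)\le cn\lambda$ and $I(X;J|\Theta_0)\le cn\lambda^2$.
\item[(c)] $h(V|\Omega,J,\Theta_0)\ge N\sum_t\E\log\det\Sigma_t-cn$.
\end{itemize}
\end{lemma}
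\begin{proof}
Let $m=\lceil\lambda\rceil$, and let $\mu$ be the conditional law of $X$ given $\Theta_0$. Define
\[
\ell(x,x')=N\sum_t\log\det\big(2\Id+(x_t-x_t')^\dagger(x_t-x_t')\big),\qquad \zeta(x)=\int e^{-m\ell(x,x')}\mu(dx').
\]
Draw $X'$ from the law $e^{-m\ell(X,x')}\mu(dx')/\zeta(X)$. Let $\kappa$ be the expected relative entropy of this law with respect to $\mu$. Then $\kappa\ge I(X;X'|\Theta_0)$, and
\begin{equation}\label{eq:gibbs}
\kappa+m\,\E\ell(X,X')=-\E\log\zeta(X)\le m\,\E\ell(X,X'')\le cmn\lambda .
\end{equation}
Here $X''$ is a conditionally independent copy of $X$ given $\Theta_0$. Both inequalities follow from Jensen's inequality, and the second also uses \eqref{eq:poly}.

Obtain $\bar F_t$ by rounding the real and imaginary parts of $F_t$ to integers. Obtain $\Sigma_t$ by rounding $\Delta_t^\dagger\Delta_t$ in the same way, keeping it Hermitian, and adding $(L+1)\Id$. Then
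\begin{equation}\label{eq:round}
\Id+\Delta_t^\dagger\Delta_t\preceq\Sigma_t\preceq(L+1)(2\Id+\Delta_t^\dagger\Delta_t).
\end{equation}
We have $V_t-\bar V_t=(F_t-\bar F_t)+\Omega_t\Delta_t+Z_t$, and $(\Omega,Z)$ is independent of $(X,J,\Theta_0)$. This proves (a).

By \eqref{eq:gibbs}, $\sum_t\E\log(1+\|\Delta_t\|^2)\le cn\lambda$. Since $\alpha^2\E\|\Gamma_t\|^2\le cA$, also $\sum_t\E\log(1+\|F_t\|^2)\le cn\lambda$. So \eqref{eq:int} gives $H(\Sigma,\bar F)\le cn\lambda$, and
\begin{equation}\label{eq:IJ}
I(X;J|\Theta_0)\le\kappa+cn\lambda .
\end{equation}
With \eqref{eq:gibbs}, this proves (b).

For (c), take independent copies $(\Omega^{(j)},Z^{(j)})$ of $(\Omega,Z)$, $1\le j\le m$, and put $V_t^{(j)}=F_t+\Omega_t^{(j)}X_t+Z_t^{(j)}$. Denote the two collections by $\boldsymbol\Omega$ and $\mathbf V$. Given $\Theta_0$, the sequence $F$ is a function $F(X)$ of $X$. The density of $\mathbf V$ given $(\boldsymbol\Omega,\Theta_0)$, evaluated at $\mathbf V$, is
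\[
p=\int\prod_{j,t}\varphi\big(V_t^{(j)}-F_t(x')-\Omega_t^{(j)}x_t'\big)\,\mu(dx'),
\]
where $\varphi$ is the standard density. Fix $X=x$ and $x'$. The factors are then independent. The mean of each one is a value of the centered Gaussian density with row covariance $2\Id+(x_t-x_t')^\dagger(x_t-x_t')$, so it is at most the value of that density at zero. Hence $\E[p|X,\Theta_0]\le\zeta(X)$, and Jensen's inequality gives
\[
h(\mathbf V|\boldsymbol\Omega,\Theta_0)\ge-\E\log\zeta(X)=\kappa+m\,\E\ell(X,X').
\]
By data processing, $I(\mathbf V;J|\boldsymbol\Omega,\Theta_0)\le I(X;J|\Theta_0)$. Subtracting \eqref{eq:IJ} cancels $\kappa$:
\[
m\,h(V|\Omega,J,\Theta_0)\ge h(\mathbf V|\boldsymbol\Omega,J,\Theta_0)\ge m\,\E\ell(X,X')-cn\lambda .
\]
Divide by $m$ and use \eqref{eq:round}.
\end{proof}

The next lemma ties the beamforming gain to the noise covariance $\Sigma_t$.

\begin{lemma}\label{lem:beam}
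After further independent randomization, we can write $F_t=C_t+\sqrt{A_k}\,\tilde B_t$ and find random integers $g_t\ge1$ such that
\[
\|C_t\|^2\le g_tP,\qquad\|\tilde B_t\|^2\le g_tP,\qquad\tilde B_t^\dagger\tilde B_t\preceq g_t\Sigma_t,\qquad\sum_t\E\log g_t\le cn\log\lambda .
\]
\end{lemma}
\begin{proof}
Let $\tilde X_t=X_t+G_t'\Sigma_t^{1/2}$, where $G'_t$ is $M\times L$. Given $(S^k,J,\Theta_0)$, the sequence $\tilde X$ is Gaussian with mean $X$. Its relative entropy from the Gaussian law with mean $X'$ and the same covariance is $\sum_t\|\Delta_t\Sigma_t^{-1/2}\|^2\le nL$. The latter law depends only on $J$, so
\begin{equation}\label{eq:c1}
I(\tilde X;S^k|\Gamma^k,W)\le I(X;J|\Theta_0)+nL\le cn\lambda^2 .
\end{equation}
Given $(S^k,W,\Sigma)$, the sequence $\tilde X$ is independent of $\Gamma^k$. Hence
\begin{equation}\label{eq:c2}
I(\tilde X;\Gamma^k|S^k,W)\le H(\Sigma)\le cn\lambda .
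\end{equation}

The arrays $S^k$ and $\Gamma^k$ are standard, have entrywise correlation $r$, and are jointly independent of $W$. Nelson's inequality \cite{Nelson} states that $\E f_1(S^k)f_2(\Gamma^k)\le\|f_1\|_{1+r}\|f_2\|_{1+r}$ in every dimension, where the norms are those of $L^{1+r}$ under the standard law. Take $f_1^{1+r}$ and $f_2^{1+r}$ to be the conditional densities of $S^k$ and $\Gamma^k$ given $(\tilde X,W)$, relative to the standard law. The Donsker--Varadhan inequality with test function $\log(f_1f_2)$ gives
\[
I(\tilde X;S^k|W)+I(\tilde X;\Gamma^k|W)\le(1+r)I_*,\qquad I_*:=I(\tilde X;S^k,\Gamma^k|W).
\]
Here $I_*\le H(\Sigma)+\sum_t\E\|X_t\|^2$ is finite. By \eqref{eq:c1} and \eqref{eq:c2}, the left side is at least $2I_*-cn\lambda^2$. Since $r<1$, we get $I_*\le cn\lambda^2$. The matrices $\Gamma_t$ are independent of each other and of $W$, so $\sum_tI(\tilde X_t;\Gamma_t)\le cn\lambda^2$.

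Let $\Pi_t$ be the orthogonal projection onto the column space of $\tilde X_t$. For a fixed projection $\Pi$ of rank at most $L$, we have $\E\exp(\|\Gamma_t\Pi\|^2/2)\le2^{NL}$. The Donsker--Varadhan inequality therefore gives $\E\|\Gamma_t\Pi_t\|^2\le2I(\tilde X_t;\Gamma_t)+c$. With the convention $0/0=0$, the variables
\[
a_t=1+\|\Gamma_t\Pi_t\|^2+\frac{\|X_t\|^2}{P}+\frac{\|\Gamma_t\|^2+\|G_t'\|^2+\|\Gamma_tG_t'\|^2}{M}
\]
thus satisfy $\sum_t\E a_t\le cn\lambda^2$. Now set
\[
C_t=\frac\alpha\beta\,\Gamma_t\Pi_tX_t,\qquad \tilde B_t=\frac{\alpha}{\beta\sqrt{A_k}}\,\Gamma_t(\Id-\Pi_t)X_t=\frac{\alpha}{\beta\sqrt{A_k}}\,(\Gamma_t\Pi_tG_t'-\Gamma_tG_t')\Sigma_t^{1/2}.
\]
The last equality holds because $(\Id-\Pi_t)\tilde X_t=0$. Clearly $\|C_t\|^2\le ca_t^2P$. Since $\alpha^2/(\beta^2A_k)\le c/M$, the first expression for $\tilde B_t$ gives $\|\tilde B_t\|^2\le ca_t^2P$, and the second gives $\tilde B_t^\dagger\tilde B_t\preceq ca_t^2\Sigma_t$. Take $g_t=\lceil ca_t^2\rceil$ and apply Jensen's inequality.
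\end{proof}

We now combine the encoders, and write $W$ and $J$ for the collections over all $k$.

\begin{lemma}\label{lem:core}
Under \eqref{eq:poly}, there is a beam law such that
\begin{align}
h(Y|W,\Theta)&\ge nN\,\E\log\det\Lambda_\emptyset-cn,\label{eq:core1}\\
I(W_\cK;Y|W_{\cK^c},\Theta)&\le n\Phi_\cK+cn\log\lambda\qquad\text{for all }\cK.\label{eq:core2}
\end{align}
\end{lemma}
\begin{proof}
Apply Lemmas~\ref{lem:gauss} and \ref{lem:beam} to each encoder, with independent randomizations. Let $t$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put
\[
Q=(t,\Theta,g_{1,t},\dots,g_{K,t}),\qquad g=\max_kg_{k,t},\qquad B_k=\tilde B_{k,t}/\sqrt g .
\]
Each $g_{k,t}$ is a variable of encoder $k$ alone. So the variables of different encoders, which are independent given $\Theta$, remain independent given $Q$. Also $\|B_k\|^2\le P_k$, $B_k^\dagger B_k\preceq\Sigma_{k,t}$ and $\E\log g\le c\log\lambda$. We prove the two bounds for this $(Q,B)$. Their right sides are means of finitely many bounded functions of $Q$, so Carath\'eodory's theorem then allows $Q$ to be made finite.

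Given $(W,J,\Theta)$, the sequences $V_k$ are independent, and each has the conditional law considered in Lemma~\ref{lem:gauss}(c). Compare this law with the Gaussian law that is independent across time and has means $\bar V_{k,t}$ and row covariances $\Sigma_{k,t}$. By parts (a) and (c) of that lemma, the expected relative entropy is at most $cn$. By data processing, the same bound holds for $\sum_kV_k$ and the sum of these independent Gaussians. Hence
\begin{equation}\label{eq:low}
\tfrac1n\,h(\sqrt K\,Y|W,J,\Theta)\ge N\,\E\log\det\Big(\sum_k\Sigma_{k,t}\Big)-c .
\end{equation}
Since $\Sigma_{k,t}\succeq\frac12(\Id+B_k^\dagger B_k)$, this proves \eqref{eq:core1}.

Fix a nonempty $\cK$. The messages $W_\cK$ are independent of $(W_{\cK^c},J_{\cK^c},\Theta)$, so
\begin{equation}\label{eq:genie}
I(W_\cK;Y|W_{\cK^c},\Theta)\le h(\sqrt K\,Y|J_{\cK^c},\Theta)-h(\sqrt K\,Y|W,J,\Theta).
\end{equation}
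By \eqref{eq:V}, $\sqrt K\,Y_t-\sum_{k\notin\cK}\bar V_{k,t}=\sqrt g\,(D_\cK+E)$, where
\[
\sqrt g\,E=\sum_{k\in\cK}(C_{k,t}+\Omega_{k,t}\hat X_{k,t}+Z_{k,t})+\sum_{k\notin\cK}(V_{k,t}-\bar V_{k,t}).
\]
Let $\Lambda=P_\cK\Id+\sum_{k\notin\cK}\Sigma_{k,t}$. The power constraints and Lemmas~\ref{lem:gauss}(a) and \ref{lem:beam} give $\E\|E\Lambda^{-1/2}\|^2\le c$. By \eqref{eq:int}, conditioning on $(g_{1,t},\dots,g_{K,t})$ costs at most $c\log\lambda$ on average. Subadditivity of entropy and \eqref{eq:cmp1} now give
\begin{align}
\tfrac1n\,h(\sqrt K\,Y|J_{\cK^c},\Theta)&\le h(D_\cK+E|\Lambda,Q)+c\log\lambda\nonumber\\
&\le h(D_\cK+G\Lambda^{1/2}|\Lambda,Q)+c\log\lambda\nonumber\\
&\le I(D_\cK;D_\cK+G\Lambda_\cK^{1/2}|B_{\cK^c},Q)+N\,\E\log\det\Lambda+c\log\lambda .\label{eq:up}
\end{align}
The last step uses two facts: $D_\cK$ is independent of $(\Lambda,B_{\cK^c})$ given $Q$, and $\Upsilon:=\Lambda-\Lambda_\cK\succeq0$. Finally, $\sum_k\Sigma_{k,t}\succeq\frac12(\Lambda_\emptyset+\Upsilon)$ and $\Lambda_\cK\succeq\Lambda_\emptyset$. Hence
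\[
\frac{\det\Lambda}{\det\sum_k\Sigma_{k,t}}\le2^L\,\frac{\det(\Lambda_\cK+\Upsilon)}{\det(\Lambda_\emptyset+\Upsilon)}\le2^L\,\frac{\det\Lambda_\cK}{\det\Lambda_\emptyset}.
\]
Substituting \eqref{eq:low} and \eqref{eq:up} into \eqref{eq:genie}, and using \eqref{eq:phi2}, proves \eqref{eq:core2}.
\end{proof}

To remove \eqref{eq:poly} we need an explicit bound on $\Phi_{[K]}$. For $1\le i\le\min\{N,L\}$ let $d_i=N+L-2i+1$, so that $\sum_id_i=NL$. Define
\begin{equation}\label{eq:Cstar}
C^*=\sum_{i=1}^{\min\{N,L\}}\ \max_{k}\ \max_{0\le x\le P_k}\Big[d_i\log(1+P_k+A_kx)-N\log(1+x)\Big].
\end{equation}

\begin{lemma}\label{lem:sum}
(a) Let $Y^\circ$ be a random $N\times L$ matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $p>0$ be a function of a random variable $\Theta'$, and suppose $\E\log(1+\|Y^\circ\|^2/p)\le c\lambda$. Then
\[
h(Y^\circ|\Theta')\le\sum_id_i\,\E\log(p+\sigma_i^2)+c\log\lambda .
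\]
The same holds for matrices of smaller sizes, with the corresponding $d_i$.

(b) For all powers and every beam law, $\Phi_{[K]}\le C^*+c\log\lambda$.
\end{lemma}
\begin{proof}
(a) Let $y_i=\sigma_i^2/p$. Lebesgue measure on the matrices $Y^\circ/\sqrt p$ induces on the ordered $y_i$ a density proportional to \cite{TV}
\[
\prod_iy_i^{|N-L|}\prod_{i<j}(y_i-y_j)^2\le\prod_iy_i^{d_i-1}.
\]
So the function $\prod_i(1+y_i)^{-d_i-1/\lambda}$ has integral at most $c\lambda^{\min\{N,L\}}$. The cross-entropy with the normalized function gives the claim.

(b) Apply (a) to $Y^\circ=D_{[K]}+\sqrt p\,G$ with $p=P_{[K]}$. Let $\xi_1\ge\dots\ge\xi_L$ be the eigenvalues of $\sum_kB_k^\dagger B_k$. Every unit vector $v$ in the span of the eigenvectors $i,\dots,L$ satisfies $\|B_kv\|^2\le\min\{P_k,\xi_i\}$ for all $k$. By the Courant--Fischer theorem,
\[
p+\sigma_i^2\le c\,(1+\|G\|^2)\max_k\big(1+P_k+A_k\min\{P_k,\xi_i\}\big).
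\]
Since $\log\det\Lambda_\emptyset=\sum_{i\le L}\log(1+\xi_i)$, the claim follows from \eqref{eq:phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:out}]
One of the $K+1$ intervals $(A^{j(L+2)},A^{(j+1)(L+2)}]$, $0\le j\le K$, contains no $P_k$. Let $\theta$ be its left endpoint. Call encoder $k$ \emph{weak} if $P_k\le\theta$, and \emph{strong} otherwise. A strong encoder has $P_k>\theta A^{L+2}$.

Let $Y^w$ be the output with the strong inputs set to zero. Apply Lemma~\ref{lem:core} to $Y^w$, giving the strong encoders power zero. We obtain a beam law with $B_k=0$ for strong $k$, which is also a beam law for the original powers. We claim that it satisfies \eqref{eq:core2} for the original channel.

Fix $\cK$, and let $D$ be the sum of $H_kX_k$ over the strong $k\in\cK$. Given $(W_{\cK^c},\Theta)$, the signals of the other strong encoders are independent of $(W_\cK,D+Y^w)$. Hence
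\[
I(W_\cK;Y|W_{\cK^c},\Theta)\le I(W_\cK;D+Y^w|W_{\cK^c},\Theta).
\]
If $\cK$ contains no strong encoder, then $D=0$ and $\Phi_\cK$ is the same for the two sets of powers, so the claim holds.

Otherwise put $P'=A^{L+1}$ and $\nu=P_\cK/P'\ge A\theta$. Using $H_k=\alpha_k\Gamma_k+\beta_k\Omega_k$ and $\alpha_k^2\E\|\Gamma_{k,t}\|^2\le cA$, we get $\sum_t\E\log(1+\|Y_t^w\|^2/\nu)\le cn$. The sequences $D$ and $Y^w$ are independent given $(W,\Theta)$. The two parts of Lemma~\ref{lem:cmp} give
\begin{align}
I(W_\cK;D+Y^w|W_{\cK^c},\Theta)&\le h(D+Y^w|\Theta)-I(D;D+Y^w|W,\Theta)-h(Y^w|W,\Theta)\nonumber\\
&\le h(D+\sqrt\nu\,G|\Theta)-I(D;D+\sqrt\nu\,G|W,\Theta)-h(Y^w|W,\Theta)+cn\nonumber\\
&\le I(W;D+\sqrt\nu\,G|\Theta)+nNL\log\nu-h(Y^w|W,\Theta)+cn .\label{eq:layer}
\end{align}
Now $D/\sqrt\nu+G$ is the output of a channel \eqref{eq:model} whose powers are at most $P'$, so Lemmas~\ref{lem:core} and \ref{lem:sum}(b) apply to it. For this channel, each bracket in \eqref{eq:Cstar} is at most $d_i\log(3P')$. This is clear if $x\le A^L$. If $x>A^L$, the first term is at most $d_i\log(3AP')$, while $N\log(1+x)\ge NL\log A\ge d_i\log A$. Thus
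\[
I(W;D+\sqrt\nu\,G|\Theta)\le nNL\log P'+cn\log\lambda .
\]
By \eqref{eq:core1} for $Y^w$, the right side of \eqref{eq:layer} is then at most
\[
n\big(NL\log P_\cK-N\,\E\log\det\Lambda_\emptyset+c\log\lambda\big)\le n\Phi_\cK+cn\log\lambda,
\]
where we used \eqref{eq:phi2} and $\Lambda_\cK\succeq P_\cK\Id$. This proves the claim.

If $R$ is achievable, Fano's inequality gives a code with $nR_\cK\le I(W_\cK;Y|W_{\cK^c},\Theta)+n$ for all $\cK$. The theorem follows for achievable $R$. It extends to the closure after increasing $c$.
\end{proof}

Theorems~\ref{th:in} and \ref{th:out} together determine the capacity region.

\begin{corollary}[Capacity Region]\label{cor:reg}
For the channel \eqref{eq:model} with $M_k\ge N$, $\rho_k\le\bar\rho<1$ and arbitrary powers, $\cC_{IN}\subseteq\cC_c\subseteq\cC_{nc}$, and
\[
R\in\cC_{nc}\quad\Longrightarrow\quad\big(R-c\log(2+\log A)\big)^+\in\cC_{IN}.
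\]
The constant $c$ depends only on $(K,N,L,\bar\rho)$.
\end{corollary}

\begin{corollary}[Sum-Rate Capacity]\label{cor:sum}
Under the same assumptions, the causal and non-causal sum-rate capacities both lie between $C^*-c$ and $C^*+c\log\lambda$. If $P_k\ge1$, the maximum over $x$ in \eqref{eq:Cstar} is within $c$ of
\[
\max\{d_i\log P_k,\ d_i\log A_k,\ d_i\log(A_kP_k)-N\log P_k\}.
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{th:out} and Lemma~\ref{lem:sum}(b). Successive decoding achieves the sum rate $I_{[K]}$. So, by Theorem~\ref{th:in}, it suffices to find a beam law with $\Phi_{[K]}\ge C^*-c$.

Let $(k_i,x_i)$ attain the $i$th maximum in \eqref{eq:Cstar}. Let $u_i\in\mathbb C^N$ and $v_i\in\mathbb C^L$ vanish in the positions before $i$, and let the $i$th entry of $u_i$ be $1$. Let all other entries be independent and uniform on the unit disc. Put
\[
B_k=\frac1{NL}\sum_{i:\,k_i=k}\sqrt{x_i}\,u_iv_i^{\mathsf T}.
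\]
This is a beam law. We have $\sum_kB_k^\dagger B_k\preceq c\sum_ix_i\bar v_iv_i^{\mathsf T}$, so $\log\det\Lambda_\emptyset\le\sum_i\log(1+x_i)+c$.

Partition the entries $(a,b)$ of $Y^\circ=D_{[K]}+\sqrt{P_{[K]}}\,G$ into groups according to $i=\min\{a,b\}$. Group $i$ has $d_i$ entries, and it does not involve $(u_j,v_j)$ for $j>i$. Group $i$ of $u_iv_i^{\mathsf T}$ consists of the free entries of $v_i$, and of the free entries of $u_i$ multiplied by the $i$th entry of $v_i$. Its differential entropy is therefore a finite constant. Apply the chain rule, conditioning group $i$ on all earlier factors and all earlier groups of $G$. This gives
\[
h(Y^\circ)\ge\sum_id_i\log\max\{A_{k_i}x_i,P_{[K]}\}-c,
\]
and hence $\Phi_{[K]}\ge C^*-c$.

For the last claim, the bracket in \eqref{eq:Cstar} at $x\le1$ exceeds its value at $x=1$ by at most $c$. On $[1,P_k]$ it is within $c$ of a convex function of $\log x$. So only $x=1$ and $x=P_k$ matter.
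\end{proof}

For two users and one receive antenna, the whole region is explicit. Let $s_k=P_k+A_kx_k$, and for $\{k,j\}=\{1,2\}$ define
\begin{align*}
f_{\{k\}}(x_1,x_2)&=(L-1)\log s_k+\log(s_k+x_j)-\log(x_1x_2),\\
f_{\{1,2\}}(x_1,x_2)&=L\log(s_1+s_2)-\log(x_1x_2).
\end{align*}

\begin{corollary}[Two Users]\label{cor:two}
In addition to the above assumptions, let $K=2$, $N=1$ and $P_1,P_2\ge1$. Let $\mathcal R(\delta)$ be the set of $R\ge0$ for which some random $(x_1,x_2)\in\{1,P_1\}\times\{1,P_2\}$ satisfies $R_\cK\le\E f_\cK(x_1,x_2)+\delta$ for the three nonempty sets $\cK$. Then $\cC_{nc}\subseteq\mathcal R(c\log\lambda)$. Conversely, if $\delta\ge0$ and $R\in\mathcal R(\delta)$, then $(R-\delta-c)^+\in\cC_{IN}$.
\end{corollary}
\begin{proof}
Take any beam law; the $B_k$ are now row vectors. Let $e_k$ be the complex line spanned by $B_k$, or a fixed line if $B_k=0$. The sine of the angle between two lines is a metric, and we let $\omega$ be the distance between $e_1$ and $e_2$. Put
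\[
z_k=\max\{1,\|B_k\|^2\},\qquad\tau=\max\{\omega^2,1/z_1,1/z_2\},\qquad x_k=\tau z_k\in[1,P_k].
\]
Then
\begin{equation}\label{eq:det2}
\det\Lambda_\emptyset=1+\|B_1\|^2+\|B_2\|^2+\omega^2\|B_1\|^2\|B_2\|^2\ge\tau z_1z_2=x_1x_2/\tau .
\end{equation}

For $\Phi_{\{1\}}$, split $D_{\{1\}}+G\Lambda_{\{1\}}^{1/2}$ into its component along $e_2$ and the orthogonal part. The former has signal energy at most $A_1z_1$ and noise variance $1+P_1+\|B_2\|^2$. The latter has $L-1$ coordinates, signal energy at most $A_1x_1$, and noise variance $1+P_1$. Apply Lemma~\ref{lem:sum}(a) to each part, with $p$ equal to its noise variance. The entropy in \eqref{eq:phi} is then at most
\[
\E\log\frac{s_1+x_2}{\tau}+(L-1)\E\log s_1+c\log\lambda .
\]
By \eqref{eq:det2}, $\Phi_{\{1\}}\le\E f_{\{1\}}+c\log\lambda$. The same argument applies to user $2$.

For the sum, draw $m=\lceil\lambda\rceil$ conditionally independent copies of $e_1$ given $Q$, and let $e$ be the copy nearest to $e_2$. Conditioning on the copies is free, and conditioning on the index of $e$ costs at most $\log m$. Given $(Q,e_2)$, the line $e_1$ and its copies are exchangeable. So, except with probability at most $1/(m+1)$, the line $e$ is within $\omega$ of $e_2$ and within $2\omega$ of $e_1$. In that case the part of $D_{\{1,2\}}$ orthogonal to $e$ has energy at most $c(s_1+s_2)$. In the exceptional case its energy is at most $cA(s_1+s_2)$, which adds at most $c$ to the expected logarithm. The part along $e$ has energy at most $c(s_1+s_2)/\tau$. Lemma~\ref{lem:sum}(a) and \eqref{eq:det2} give $\Phi_{\{1,2\}}\le\E f_{\{1,2\}}+c\log\lambda$.

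Each $f_\cK$ is convex in $(\log x_1,\log x_2)$. Replace $(x_1,x_2)$ by a random point of $\{1,P_1\}\times\{1,P_2\}$ whose logarithms have conditional mean $(\log x_1,\log x_2)$. This does not decrease any $\E f_\cK$, and Theorem~\ref{th:out} gives the first claim.

For the second claim, let $Q=(x_1,x_2)$, and let $B_k$ be uniform on the ball of radius $\sqrt{x_k}$. Then $\det\Lambda_\emptyset\le4x_1x_2$. The entropy of a sum of independent terms is at least that of each term, so $\Phi_{\{1,2\}}\ge\E f_{\{1,2\}}-c$. For $\Phi_{\{1\}}$, split along $e_2$ as before. The orthogonal part has entropy at least $(L-1)\log s_1-c$. Given the orthogonal parts of $B_1$ and of the noise, the remaining coordinate has entropy at least $\log(s_1+x_2)-c$. So $\Phi_\cK\ge\E f_\cK-c$ for all three sets, and Theorem~\ref{th:in} applies.
\end{proof}

\begin{remark}\label{rem:ex}
The bounds on the individual rates cannot be obtained by giving the observations to the receiver. Take $K=2$, $N=1$, $L\ge2$, $\rho_1=0$ and a fixed $\rho_2>0$, and let $P_1=P_2=A_2=P\to\infty$. By Corollary~\ref{cor:two}, the capacity region divided by $\log P$ converges to
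\[
\{R\ge0:\ LR_1+R_2\le L^2,\ R_1+R_2\le2L-1\}.
\]
In this limit, $R_1=L$ forces $R_2=0$. A receiver that knows the observations can support $(L,L)$ by coherent beamforming. The pair $(L,L-1)$ therefore satisfies, to first order, both that outer bound and the sum-rate bound of \cite{Sen}. It is nevertheless at distance of order $\log A$ from the capacity region.
\end{remark}

\begin{remark}
The order of the error term in Corollary~\ref{cor:sum} cannot be improved. Take $K=N=L=1$ and $P_1=A\ge e$, so that $C^*\le\log A+c$. Let $B_1$ have uniform phase, and let $\log|B_1|^2$ be independent of the phase and uniform on $[0,\log A]$, as in \cite{LM}. Then $h(B_1)=\log\pi+\log\log A+\E\log|B_1|^2$. Hence $\Phi_{\{1\}}\ge\log A+\log\log A-c$.
\end{remark}

\section{Conclusion and Remarks}\label{sec:conc}
For i.i.d.\ Rayleigh block fading with $M_k\ge N$ and observation correlations bounded away from one, the Shannon strategy inner bound of \cite{Sen} is within $c\log(2+\log A)$ of the entire capacity region, uniformly in the powers. Descriptions of past observations, non-causal coding and nonlinear strategies can together gain no more than this. The reason is that an encoder cannot obtain a substantial beamforming gain without creating noise that it is unable to describe to the receiver.

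We have not optimized the dependence of $c$ on $(K,N,L,\bar\rho)$, and the proof does not cover correlations that tend to one. We do not know whether the gap between $\cC_{IN}$ and $\cC_{nc}$ is bounded independently of $A$. The exact region for general finite alphabets is not addressed here.

\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol. 2, 1958.
\bibitem{Salehi} M. Salehi, ``Capacity and coding for memories with real-time noisy defect information at encoder and decoder,'' \emph{IEE Proc.-I}, vol. 139, 1992.
\bibitem{CaireShamai} G. Caire and S. Shamai, ``On the capacity of some channels with channel state information,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\bibitem{Visotsky} E. Visotsky and U. Madhow, ``Space-time transmit precoding with imperfect feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, 2001.
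\bibitem{Kramer} G. Kramer, ``Information rates for channels with fading, side information and adaptive codewords,'' arXiv:2302.02903.
\bibitem{Caire} G. Caire, ``On the ergodic rate lower bounds with applications to massive MIMO,'' arXiv:1705.03577.
\bibitem{Chen} J. Chen, ``On the MISO channel with feedback: Can infinitely massive antennas achieve infinite capacity?'' arXiv:1703.01287.
\bibitem{Das} A. Das and P. Narayan, ``Capacities of time-varying multiple-access channels with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{Jafar} S. A. Jafar, ``Capacity with causal and noncausal side information: A unified view,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{Como} G. Como and S. Y\"uksel, ``On the capacity of memoryless finite-state multiple-access channels with asymmetric state information at the encoders,'' arXiv:1012.1912.
\bibitem{LS} A. Lapidoth and Y. Steinberg, ``The multiple-access channel with causal side information: Double state,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
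\bibitem{LSY} M. Li, O. Simeone and A. Yener, ``Multiple access channels with states causally known at transmitters,'' arXiv:1011.6639.
\bibitem{Sen} N. \c{S}en, G. Como, S. Y\"uksel and F. Alajaji, ``On the capacity of memoryless finite-state multiple access channels with asymmetric noisy state information at the encoders,'' arXiv:1103.3054.
\bibitem{SenJ} N. \c{S}en, F. Alajaji, S. Y\"uksel and G. Como, ``On the multiple access channel with asymmetric noisy state information at the encoders,'' arXiv:1201.4109.
\bibitem{Miretti} L. Miretti, M. Kobayashi, D. Gesbert and P. de Kerret, ``Cooperative multiple-access channels with distributed state information,'' arXiv:1911.07899.
\bibitem{DJ} A. G. Davoodi and S. A. Jafar, ``Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
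\bibitem{HK} B. R. Hunt and V. Yu. Kaloshin, ``How projections affect the dimension spectrum of fractal measures,'' \emph{Nonlinearity}, vol. 10, 1997.
\bibitem{RP} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{Nelson} E. Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol. 12, 1973.
\bibitem{CC} E. A. Carlen and D. Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol. 19, 2009.
\bibitem{ZT} L. Zheng and D. N. C. Tse, ``Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{LM} A. Lapidoth and S. M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
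\bibitem{EGK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{TV} A. M. Tulino and S. Verd\'u, \emph{Random Matrix Theory and Wireless Communications}. Now Publishers, 2004.
\end{thebibliography}
\end{document}
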